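# Resolution Lower Bounds for the Verification of Quantum Error Correcting Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The verifier Veri-QEC of Huang, Zhou, Fang, Zhao and Ying reduces the correctness of a quantum error correcting (QEC) program under Pauli errors to a formula that combines parity checks with a bound on the number of errors. We ask how long a solver's proof of this formula must be. We work in resolution with arbitrary parity lemmas and arbitrary arithmetic lemmas. Each auxiliary variable belongs to one parity constraint, or to one gate of an adder tree that sums the qubits in the order of their numbering.

For the distance-$d$ rotated surface code, numbered row by row as in Veri-QEC, one of the two error types needs proofs of size $2^{\Omega(\sqrt d)}$, and size $2^{O(\sqrt d\log d)}$ suffices. Transposing the numbering gives that type polynomial-size proofs. We then show that there are constant-rate quantum LDPC codes for which verifying correction needs size $2^{\Omega(d)}$ under every numbering. For these codes, exhaustive enumeration is optimal in our proof system up to a logarithmic factor in the exponent. No complexity assumption is used.

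## 1 Introduction

Huang et al. [1] derive verification conditions (VCs) for QEC programs in a Hoare logic and pass them to an SMT solver as bit-vector formulas. On their main benchmark, the rotated surface code, general verification reaches distance 11 on 250 cores. It is natural to ask whether a better solver could make the same formulas scale.

The NP-hardness of quantum minimum distance [2] does not answer this. It says nothing about a fixed family of codes, and the distance of the surface code has a three-line proof. We therefore bound the size of the proofs that a solver produces.

**Technical challenge.** Three features of these VCs obstruct the usual lower-bound arguments.

- *Theory reasoning.* Parity and counting are the classical sources of hardness for resolution, but an SMT solver may have a complete procedure for each.
- *Partial sums.* The adders introduce variables that describe long runs of qubits. These can shorten proofs greatly (Section 5).
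- *Numbering.* The user decides which partial sums exist by numbering the qubits. A barrier for a code has to survive every numbering.

**Contributions.** Let $d$ be the code distance. In the proof system of Section 3, the shortest proofs have the following sizes. The surface code entries concern errors whose logical strings run from left to right.

| Code and task | Numbering | Lower bound | Upper bound |
|---|---|---|---|
| Surface code, detection or correction | by rows, as in [1] | $2^{\Omega(\sqrt d)}$ | $2^{O(\sqrt d\log d)}$ |
| Surface code, detection or correction | by columns | | $d^{O(1)}$ |
| A family of hypergraph product codes, correction | every numbering | $2^{\Omega(d)}$ | $2^{O(d\log d)}$ |

- *A lower bound for the benchmark of [1]* (Section 4). It persists when only $\varepsilon d$ errors are to be handled, for any fixed $\varepsilon>0$.
- *The room for improvement* (Section 5). The exponent $\sqrt d$ is right up to a logarithm. It is far below the $2^{\Omega(d\log d)}$ subtasks created by the splitting rule of [1], and reordering the sums removes the obstacle.
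- *A barrier that no numbering removes* (Section 6). It holds for a family of codes of rate at least $1/2$, obtained by a probabilistic construction.

**Comparison to existing works.** Chew et al. [3] prove that two contradictory parity constraints, encoded in different random orders, are hard for resolution. Mikša and Nordström [4] prove hardness for subset cardinality formulas. The first family becomes easy with Gaussian elimination and the second with cardinality reasoning. Our bounds allow complete reasoning about the parity part and about the weight bound. Reeves et al. [5] show experimentally that the order of the literals in a cardinality encoding matters. We know of no earlier superpolynomial proof-size lower bound for the detection or correction VC of a quantum code.

## 2 Motivating Example: The Rotated Surface Code

### 2.1 Basic Notations and Concepts

Fix a CSS code on qubits numbered $1,\dots,n$, and one error type, $X$ or $Z$. Let $H$ be the matrix of the checks that detect this type, and let $L\in\mathbb F_2^n$ be a logical operator of the opposite type. Write $e,c\in\{0,1\}^n$ for the error and the correction, and $|\cdot|$ for Hamming weight. The negated VCs are as follows.

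| | Arithmetic constraints | Parity constraints |
|---|---|---|
| $\mathrm{Det}_t$ | $1\le\lvert e\rvert\le t$ | $He=0,\quad L\cdot e=1$ |
| $\mathrm{Cor}_t$ | $\lvert c\rvert\le\lvert e\rvert\le t$ | $H(e\oplus c)=0,\quad L\cdot(e\oplus c)=1$ |

The first is the detection condition of [1, §7.1]. The second says that a decoder meeting the specification $P_f$ of [1, §5.2] causes a logical error. We treat each error type and each logical operator as a separate query, and we put $c=0$ in $\mathrm{Det}_t$. General verification must refute $\mathrm{Det}_{d-1}$ or $\mathrm{Cor}_{\lfloor(d-1)/2\rfloor}$.

### 2.2 The $[[d^2,1,d]]$ Code

Let $d$ be odd. Qubit $(i,j)$ lies in row $i$ and column $j$, where $1\le i,j\le d$. A *point* is a pair $(i,l)$ with $0\le i,l\le d$ and $i+l$ even, and $i$ is its *height*. Each point with $1\le l\le d-1$ carries a check on the qubits of $\{i,i+1\}\times\{l,l+1\}$ that lie in the grid. The operator $L$ is the first column.

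View qubit $(i,j)$ as the edge between the two points in $\{i-1,i\}\times\{j-1,j\}$. A *walk* starts at $(0,0)$ and takes $d$ steps to the right, each changing the height by $\pm1$. A step between heights $i-1$ and $i$ uses a qubit of row $i$. The indicator $e$ of any walk satisfies $He=0$ and $L\cdot e=1$.

The checks with a fixed $l$ partition columns $l$ and $l+1$. So the parity constraints make every column of $e\oplus c$ odd, and $|e|+|c|\ge d$. This argument counts by columns, whereas the numbering of [1, §7.1] makes the adders count by rows.

## 3 A Proof System for Verification Conditions

### 3.1 Certificates

Bracket each of the sums $e_1+\dots+e_n$ and $c_1+\dots+c_n$ in any way, without permuting its terms. An *atom* is one of the following:

- an *input* $e_q$ or $c_q$;
- an *arithmetic atom*, which is any Boolean function of the two integer arguments of one addition, or of the two totals;
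- a *parity atom*, which is any Boolean function of the inputs on the support of one check, or on the support of $L$.

**Definition 3.1.** An *arithmetic lemma* is a clause over inputs and arithmetic atoms that holds for all $(e,c)$ satisfying the arithmetic constraints. A *parity lemma* is a clause over inputs and parity atoms that holds for all $(e,c)$ satisfying the parity constraints. A *certificate* is a resolution refutation whose axioms are lemmas of these two kinds. Its *size* is its number of clauses.

This is resolution modulo theories in the sense of [6], with a restricted supply of atoms. Lemmas may have any width. They include the clauses of binary adders, sequential counters, totalizers and XOR chains, and every explanation produced by Gaussian elimination on the parity constraints. A run of a clause-learning solver over these atoms, with any case splitting, yields a certificate of size polynomial in its total work. Sorting networks, cutting planes and general extension variables are outside the model.

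### 3.2 Strategies and Readings

Both lower bounds use an adversary who gives locally consistent answers about a counterexample that does not exist.

Take a set of *sites*, each with finitely many *states*. A *position* assigns states to some sites, and its size is the number of sites it covers. Following [7], a *strategy of order $w$* is a nonempty family $\mathcal S$ of positions of size at most $w$ with two properties. It is closed under restriction, and every member of size less than $w$ extends within $\mathcal S$ to any given site.

A *reading* specifies:

- for each qubit $q$, a pair of bits $(\hat e_q,\hat c_q)$ that depends on at most one site;
- for $0\le a\le n$, a pair of integers $\hat\sigma_a$ that depends on at most two sites and stands for the two partial sums up to $a$.

We require that $\hat\sigma_0=(0,0)$ and that $\hat\sigma_n$ is a constant pair of totals satisfying the arithmetic constraints. The sums over an interval $(a,b]$ are read as $\hat\sigma_b-\hat\sigma_a$. Every atom thus has a *support* of sites, and a value in each position that covers its support. An arithmetic atom has a support of size at most 6.

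The reading is *faithful* on $\mathcal S$ if $\hat\sigma_q-\hat\sigma_{q-1}=(\hat e_q,\hat c_q)$ in every member of $\mathcal S$ that covers the sites involved.

**Lemma 3.2.** Let a reading be faithful on a strategy $\mathcal S$ of order $w$, and let $\alpha\in\mathcal S$ have size at most $w-6$. Then every arithmetic lemma has a literal that is true in some extension of $\alpha$ in $\mathcal S$.

*Proof.* Suppose not. For a node $v$ of either bracketing, consider the 0/1 assignments to the leaves below $v$ that falsify all literals of the lemma located in the subtree of $v$. Let $\mathrm{Val}(v)$ be the set of their sums.

If the value read at each root were in its set $\mathrm{Val}$, some $(e,c)$ would satisfy the arithmetic constraints and falsify the lemma. So some root is read outside its set.

We descend from that root. We keep a node $v$, and an extension of $\alpha$ to the supports of the two endpoints of its interval, in which $v$ is read outside $\mathrm{Val}(v)$. If $v$ is an addition, extend the position to the splitting point. The literals at $v$ are false, and the value read at $v$ is the sum of those read at its children. Hence some child is read outside its own set. Move to that child and forget the unused endpoint.

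At a leaf, extend the position to the site of its input. By faithfulness the value read is the input bit, and that bit falsifies the literals at the leaf. So it belongs to $\mathrm{Val}(v)$, a contradiction. ∎

## 4 A Lower Bound for the Surface Code

**Theorem 4.1.** For every $\varepsilon\in(0,1]$ there is $\gamma>0$ such that the following holds for all large odd $d$ and all $t\ge\varepsilon d$. With $H$ and $L$ as in Section 2.2 and the qubits numbered row by row, every certificate for $\mathrm{Det}_t$ or $\mathrm{Cor}_t$ has size at least $2^{\gamma\sqrt d}$.

The adversary presents a walk that spends most of its length oscillating inside single rows, while the adders report few oscillations. Exposing this requires double counting on a sparse graph, as in the formulas of [4]. Constants in this section may depend on $\varepsilon$.

### 4.1 Embedding a Counting Principle

Put $g=\lceil3/\varepsilon\rceil$, $k=\lfloor\sqrt{\varepsilon d/(6g)}\rfloor$ and $m=gk$.

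**Lemma 4.2.** For some constant $\kappa>0$ there is a bipartite multigraph with $k$ *row vertices* of degree $48g$ and $m$ *block vertices* of degree 48, in which every nonempty set $X$ of at most $\kappa k$ vertices spans fewer than $2|X|$ edges.

The proof is in Appendix A.1. The sites are the vertices of this graph. A state of a vertex selects exactly 24 incident edges. Any prescription on at most 24 incident edges therefore extends to a state. A position is *consistent* if every edge with both ends assigned is selected by both ends or by neither.

*The inputs.* Let $W$ be the largest integer with $m(2k+48W)\le d$. It is nonnegative, since $2km\le\varepsilon d/3$. Give the blocks $p=1,\dots,m$ consecutive groups of $2k+48W$ columns. As $d$ is odd, the number $r$ of remaining columns satisfies $1\le r<48m$.

Let $y_{ip}$ be the number of edges to row vertex $i$ selected by block $p$. In the columns of block $p$, the walk goes from height 0 to height $k$ and back. On first reaching height $i\ge1$, it makes $Wy_{ip}$ round trips to height $i-1$. It thus takes $2+2Wy_{ip}$ steps in row $i$, and $2k+48W$ steps in all. In the last $r$ columns it oscillates in row 1. Let $\hat e$ be the indicator of this walk, and let $\hat c$ and its partial sums be zero.

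*The partial sums.* Put $T_1=2m+48W+r$ and $T_i=2m+48W$ for $2\le i\le k$. Let $y'_{ip}$ be the number of edges to block $p$ selected by row vertex $i$. At a qubit $(i,j)$ with $i\le k$ and $j$ in block $p$, read the partial sum of $e$ as
$$\sum_{i'<i}T_{i'}+\sum_{p'<p}(2+2Wy'_{ip'})+\#\{\text{steps of block }p\text{ in row }i\text{ up to column }j\}.$$
This depends only on row vertex $i$ and block $p$. In the last $r$ columns, read it as $T_1-(d-j)$ if $i=1$, and as $T_1+\dots+T_i$ if $2\le i\le k$. In the rows beyond $k$, read it as the total
$$\sum_iT_i=2km+48Wk+r\le\frac{\varepsilon d}{3}+\frac dg+O(\sqrt d)\le\varepsilon d.$$

The reading is faithful on consistent positions. The only case to check is the passage from the last column of block $p$ to the next column. There it follows from $y_{ip}=y'_{ip}$ and $\sum_{p'}y'_{ip'}=24$.

Every atom has a support of size at most 6. The support of a parity atom consists of at most two blocks.

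### 4.2 A Random Restriction

A *term* is a consistent position of size at most 6. A total assignment of states, consistent or not, *verifies* a clause if it makes some literal true and is consistent on the support of that literal. Verifying a clause thus means containing a term from a certain set.

An assignment that verifies both premises of a resolution step verifies the resolvent. Moreover, every total assignment verifies every parity lemma, because $\hat e$ is a walk and no two blocks are adjacent.

Let each vertex independently draw one of its states or a blank, uniformly. Keep a nonblank vertex if it is consistent with all its nonblank neighbours and its ball of radius 2 has at most 6 nonblank vertices. The kept vertices form a consistent position $\rho$. Every vertex has at most 6 neighbours in $\operatorname{dom}\rho$.

**Lemma 4.3.** For each $a>0$ there is $b>0$ such that the following holds for every set $F$ of terms. With probability at least $1-\exp(-bk)$, a decision tree that queries at most $ak$ sites decides whether a total extension of $\rho$ contains a term of $F$.

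This adapts the switching lemma of Segerlind, Buss and Impagliazzo [8]. The proof is in Appendix A.2.

**Lemma 4.4.** For every outcome $\rho$ there is a strategy $\mathcal S$ of order $w=\lfloor\kappa k/2\rfloor$, each member of which is contained in a consistent extension of $\rho$.

*Proof.* For a set $U$ of at most $w$ sites, start from $U\setminus\operatorname{dom}\rho$. Repeatedly add any vertex outside $\operatorname{dom}\rho$ that has at least 4 edges into the current set. Call the result $\operatorname{cl}U$. This operation is monotone. A nonempty starting set cannot double in size, by Lemma 4.2, so $|\operatorname{cl}U|\le2|U|$.

Let $\mathcal S$ consist of the positions $\alpha$ of size at most $w$ that are contained in a consistent position $\rho\cup\beta$ with $\operatorname{dom}\beta=\operatorname{cl}(\operatorname{dom}\alpha)$. This family is nonempty and closed under restriction.

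To extend $\alpha$ to a site $v$, we extend $\beta$ from $Z=\operatorname{cl}(\operatorname{dom}\alpha)$ to $Z'=\operatorname{cl}(\operatorname{dom}\alpha\cup\{v\})$. By Lemma 4.2, every nonempty subset of $Z'$ has a vertex with at most 3 edges inside that subset. So $Z'\setminus Z$ can be ordered with at most 3 edges from each vertex to its predecessors.

Each such vertex also has at most 3 edges into $Z$. Lemma 4.2 bounds edge multiplicities by 3, so it has at most 18 edges into $\operatorname{dom}\rho$. When its turn comes, at most 24 of its edges are prescribed, and it has a consistent state. ∎

*Proof of Theorem 4.1.* Take $a=\kappa/8$ in Lemma 4.3, and suppose a certificate has fewer than $\exp(bk)$ clauses. Fix $\rho$ such that, for every clause, a tree of depth at most $ak$ decides whether the clause is verified. Let $\mathcal S$ be given by Lemma 4.4.

Say that $\alpha\in\mathcal S$ *refutes* a clause if no total extension of $\rho\cup\alpha$ verifies it. The empty position refutes the empty clause. Suppose that $\alpha$ has size at most $ak$ and refutes a resolvent. Follow the trees of both premises, extending $\alpha$ within $\mathcal S$. This uses at most $3ak\le w$ sites. The two trees cannot both accept. Restricting to the sites queried on a rejecting path gives a position of size at most $ak$ that refutes a premise.

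So such a position refutes an axiom. Parity lemmas are always verified, and Lemma 3.2 excludes arithmetic lemmas. This is a contradiction. Since $k=\Theta(\sqrt d)$, the theorem follows. ∎

## 5 Upper Bounds for the Surface Code

In the *standard encoding*, the sums are bracketed from the left and computed by binary adders on $O(\log d)$ bits, enough to hold $n$. The parity on $L$ is accumulated in qubit order, in bits $\lambda_1,\dots,\lambda_d$. Each adder, comparison, check and XOR step is a CNF on $O(\log d)$ variables, including its private auxiliary ones. Resolution refutations of this encoding are certificates.

**Theorem 5.1.** For the code of Section 2.2, the standard encodings of $\mathrm{Det}_{d-1}$ and $\mathrm{Cor}_{(d-1)/2}$ have resolution refutations of size

1. $d^{O(1)}$ if the qubits are numbered column by column;
2. $2^{O(\sqrt d\log d)}$ if they are numbered row by row.

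We use the usual game for resolution [7]. A *word* is a pair $(e_q,c_q)$, the pair of partial sums up to some $q$, or a bit $\lambda_i$. Prover holds the values of at most $s$ words. He may forget a word, or ask Adversary for the value of a word he does not hold. He wins when the values held violate an adder, comparison, check or XOR step, or the constraint $\lambda_d=1$.

A winning strategy gives a refutation of size $d^{O(s)}$. There are $d^{O(s)}$ game positions, and we derive the clause excluding each winning one by induction on the number of moves to a win. A query, or a violated constraint, costs $d^{O(1)}$ resolution steps.

Prover can *enforce* a relation among $O(1)$ words if he wins with $O(1)$ further words whenever it fails. Write $u_q=e_q+c_q$ as an integer, and let $\sigma_q$ be the sum of the two partial sums up to $q$. Scanning from $q=0$ enforces that each partial sum up to $q$ is at most $q$, so no adder overflows. Prover can therefore enforce $\sigma_q-\sigma_{q-1}=u_q$ and, by scanning,
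$$0\le\sigma_a\le\sigma_b\le d-1\qquad(a\le b).\tag{1}$$

*Proof of Theorem 5.1(1).* The sum of $u$ over an initial part of a column is a difference of two $\sigma$'s. Scanning column 1 alongside the $\lambda_i$ enforces that its total is odd. The checks between columns $j$ and $j+1$ split the rows into consecutive groups of size at most 2. Scanning both columns together thus enforces that their totals have equal parity. Moving from left to right, Prover obtains an odd total in every column, and hence $\sigma_{jd}\ge j$. At $j=d$ this contradicts (1). ∎

With rows and columns exchanged, this proof also handles the other error type under the row numbering, taking the first row as its logical operator. So in the numbering of [1], one error type has polynomial-size proofs and the other does not.

*Proof of Theorem 5.1(2).* Put $u=0$ in rows $0$ and $d+1$. Let $R(i,l)=u(i,1)+\dots+u(i,l)$, read as a difference of two $\sigma$'s. Let $i^*$ be the largest odd integer not exceeding $i$, put $\lambda_{-1}=0$, and define
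$$f(i,l)=\lambda_{i^*}+R(i,l)\bmod2.$$

Prover can enforce $f(i,l)=f(i+1,l)$ whenever $0\le i,l\le d$ and $i+l$ is odd. For $l=0$ this holds by definition. For $l=1$ it follows from the XOR steps for $\lambda$. The passage from $l-2$ to $l$ is the check at $(i,l-1)$.

Let $\varphi_j(i)=f(i,l)$, where $l\in\{j-1,j\}$ is chosen so that $i+l$ is odd. It follows that Prover can enforce
$$\varphi_j(0)=0,\qquad\varphi_j(d)=1,\qquad\varphi_j(i)-\varphi_j(i-1)\equiv u(i,j)\pmod2.\tag{2}$$

Let $h=\lceil\sqrt d\rceil$, and call a row *light* if its total is at most $h$. Prover *records* a light row $i$ by scanning it. He keeps $\lambda_{i^*}$, the $\sigma$'s at the two ends of the row, and the $\sigma$'s on both sides of every increase. These $O(h)$ words determine all $\sigma$'s of the row, by (1). Hence they determine $J_i=\{j:\varphi_j(i)=1\}$. Rows $0$ and $d$ need no record, since (2) gives $J_0=\emptyset$ and $J_d=\{1,\dots,d\}$.

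Prover maintains a recorded row $a$ with $\sigma_{ad}\ge|J_a|$, starting from $a=0$. If $a+h\ge d$, he takes $b=d$. Otherwise he queries the ends of the next $h$ rows. By (1), one of them is light. He calls it $b$ and records it.

He now sweeps $j=1,\dots,d$, holding $R(i,j)$ for all $a<i\le b$. At each $j\in J_b\setminus J_a$, relation (2) forces $u(i,j)>0$ for some such $i$. At the end of the sweep,
$$\sigma_{bd}-\sigma_{ad}=\sum_{a<i\le b}R(i,d)\ge|J_b\setminus J_a|.$$
So $\sigma_{bd}\ge|J_b|$, and he keeps only row $b$. At $b=d$ this contradicts (1). He never holds more than $O(\sqrt d)$ words. ∎

**Observation 5.2.** The parallel procedure of [1, Appendix D.4] fixes error bits until $2d\cdot\#\text{ones}+\#\text{bits}>n$. It has not stopped after $\lfloor n/2\rfloor$ bits of which $\lfloor d/4\rfloor$ are ones. It therefore creates at least $\binom{\lfloor n/2\rfloor}{\lfloor d/4\rfloor}=2^{\Omega(d\log d)}$ subtasks, under any numbering.

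## 6 A Lower Bound for Every Numbering

Let $A$ be a binary $M'\times N'$ matrix of full row rank. Its hypergraph product [9] has check matrices
$$H=[\,A\otimes I\mid I\otimes A^{\mathsf T}\,]\qquad\text{and}\qquad[\,I\otimes A\mid A^{\mathsf T}\otimes I\,].$$
It encodes $(N'-M')^2$ qubits into $N'^2+M'^2$, and its distance is that of $\ker A$.

Fix an information set $\mathcal I$ of $\ker A$, and let $(z_j)_{j\in\mathcal I}$ be the basis of $\ker A$ that restricts to the unit vectors on $\mathcal I$. The *standard logical operators* are $L_{ij}=(\mathbf 1_i\otimes z_j,\,0)$ for $i,j\in\mathcal I$, where $\mathbf 1_i$ is a unit vector.

**Theorem 6.1.** There are $\gamma>0$ and an infinite family of LDPC hypergraph product codes, with rate at least $1/2$ and $d=\Theta(\sqrt n)$, with the following property. For every numbering of the qubits, and for at least 99% of the standard logical operators, every certificate for $\mathrm{Cor}_{\lfloor(d-1)/2\rfloor}$ has size at least $2^{\gamma d}$.

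For comparison, branch on the inputs and stop as soon as $e$ or $c$ has too many ones. Every leaf falsifies a lemma, so this gives a certificate of size $n^{O(d)}=2^{O(d\log d)}$.

The proof uses the fact that setting $e_q=c_q=1$ raises both sums without changing $e\oplus c$. The adversary can therefore keep the partial sums on a fixed schedule, provided that he keeps $e\oplus c$ sparse wherever it is inspected.

### 6.1 The Codes and the Reading

**Lemma 6.2.** Let $\zeta=10^{-6}$. There is an integer $D\ge1000$ such that, for all large $N$ divisible by 4, some matrix $A$ of full row rank satisfies:

1. $M'\le N/4$, $(1-3\zeta)N\le N'\le N$, and all row and column weights are at most $D$;
2. $\ker A$ has distance greater than $N/100$;
3. for any set of at most $0.09N$ coordinates, the vectors of the row space supported in that set form a space of dimension at most $\zeta N$.

The proof is in Appendix A.3. Items 1 and 2 give the parameters stated in the theorem.

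Fix a numbering and an index $j\in\mathcal I$. Call the $N'$ qubits $(\cdot,j)$ of the first block *live*, and read all other inputs as zero. If $x$ denotes $e\oplus c$ on the live qubits, the parity constraints for $L_{ij}$ become $Ax=0$ and $x_i=1$.

List the live qubits in the order of the numbering. Cut the list into consecutive *chunks* with sizes in $[B,2B)$, where $B=900D$. The chunks are the sites. A state is a pair $(e,c)$ on the chunk with $|e|=|c|=3D$.

Read each partial sum as $3D$ for every earlier chunk, plus the count in the current chunk. This reading is always faithful. The two totals are equal and at most $N/300\le\lfloor(d-1)/2\rfloor$. Every atom has a support of size at most $D$.

### 6.2 The Strategy

Let $V$ be the space of all $x\in\ker A$ that have even weight on every chunk. For a set $Y$ of chunks, write $|Y|$ for the number of chunks, and let $\nu(Y)$ be the dimension of the subspace of $V^\perp$ supported on $Y$. The function $\nu$ is supermodular, so
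$$\pi(Y)=2D|Y|-\nu(Y)$$
is submodular. Put $s=0.045N/B$. The space $V^\perp$ is spanned by the rows of $A$ and at most $N/B$ further vectors. For $|Y|\le s$, Lemma 6.2(3) therefore gives
$$\nu(Y)\le\zeta N+N/B\le2D\cdot0.001N/B.\tag{3}$$

Call $Z$ *closed* if $|Z|\le s/2$ and $\pi(Z)\le\pi(Y)$ for all $Y\supseteq Z$ with $|Y|\le s$. Let $w=\lfloor0.02N/B\rfloor$. For $|U|\le w$, let $\operatorname{cl}U$ be a smallest minimizer of $\pi$ among the supersets of $U$ of size at most $s$. By (3), $|\operatorname{cl}U|\le|U|+0.001N/B$, so $\operatorname{cl}U$ is closed.

If $Z\supseteq U$ is closed, submodularity gives $\pi(Z\cap\operatorname{cl}U)\le\pi(\operatorname{cl}U)$, and hence $\operatorname{cl}U\subseteq Z$. Thus $\operatorname{cl}U$ is the least closed superset of $U$, and $\operatorname{cl}$ is monotone.

A position is *sound* if its $e\oplus c$ is the restriction of some $x\in V$, called a *witness*.

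**Lemma 6.3.** Let $\beta$ be a sound position on a closed set $Z$, with witness $x$. Let $Z\subseteq Z'$ and $|Z'|\le s$. On a set $S$ of at most $D$ qubits of $Z'\setminus Z$, prescribe values of $(e,c)$ with $e\oplus c=x$. Then $\beta$ has a sound extension to $Z'$ that takes these values.

*Proof.* We use Rado's theorem [10]: given disjoint subsets $K$ of a matroid and integers $r_K\ge0$, an independent set with $r_K$ elements from each $K$ exists if every union of these subsets has rank at least the sum of its $r_K$.

Apply it to the coordinate functionals on the subspace of $V$ that vanishes on $Z$. For $Y\subseteq Z'\setminus Z$, the rank of the qubits of $Y$ is their number minus $\nu(Z\cup Y)-\nu(Z)$. This deficit is at most $2D|Y|$, because $Z$ is closed. So some independent set omits at most $2D$ qubits from each new chunk.

Removing at most $D$ more elements gives a set $F$, disjoint from $S$, that is independent on the subspace vanishing on both $Z$ and $S$. We may therefore change $x$ within $V$, keeping it fixed on $Z$ and $S$, so that it has exactly $D$ ones on $F$ in each new chunk.

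On each new chunk, $x$ now has even weight at most $4D$, with at least $D$ ones outside $S$. Its ones can thus be divided equally between $e$ and $c$ while respecting the prescription. Together with the prescribed pairs $(1,1)$, this gives $e$ and $c$ a common weight of at most $3D$. Put $(1,1)$ on unused qubits outside $S$ until that weight is $3D$. ∎

Let $\mathcal S$ consist of the positions $\alpha$ of size at most $w$ that have a sound extension to $\operatorname{cl}(\operatorname{dom}\alpha)$. It is nonempty, since we may take $e=c$ on $Z_0=\operatorname{cl}\emptyset$. By the monotonicity of $\operatorname{cl}$ and Lemma 6.3, it is a strategy of order $w$.

### 6.3 Proof of Theorem 6.1

*Choosing the logical operator.* The subspace of $V$ that vanishes on $Z_0$ has codimension at most $0.002N+N/B\le0.003N$ in $\ker A$. It therefore vanishes identically on at most $0.003N$ coordinates of $\mathcal I$, whereas $|\mathcal I|\ge0.74N$. Fix any other $i\in\mathcal I$. Lemma 6.3 with $S=\{i\}$ gives a position $\alpha\in\mathcal S$ of size 1 with $e_i\oplus c_i=1$. Consider a certificate for $L_{ij}$.

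*Counting literals.* The *type* of a literal is its support together with the function it computes there. Only $O(N)$ supports occur. Indeed, at most $M'$ checks meet the live qubits, and the nodes of a bracketing cut out a laminar family of intervals of live qubits. Each support carries a bounded number of functions. So the number of types is $n_0=O(N)$.

*Removing wide clauses.* We follow Ben-Sasson and Wigderson [11]. Put $\theta=\lfloor w/(4D)\rfloor$. A literal, or its type, is *reachable* if it is true in some extension of $\alpha$ in $\mathcal S$. A clause is *wide* if it has no literal true in $\alpha$ and contains more than $\theta$ reachable types.

If there are wide clauses, some reachable type occurs in at least a $\theta/n_0$ fraction of them. Enlarge $\alpha$ by at most $D$ sites to make that type true. No type becomes reachable in the process. If the certificate has size less than $\exp(\theta^2/n_0)$, then no wide clause remains after at most $\theta$ rounds. At that point $\alpha$ has size at most $1+\theta D$.

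*Reaching an axiom.* Walk back from the empty clause. Keep an extension $\beta\in\mathcal S$ of $\alpha$ in which all reachable literals of the current clause are false. Such a clause has no literal true in $\alpha$, so it has at most $\theta$ reachable types. We may therefore restrict $\beta$ to size at most $1+2\theta D\le1+w/2$.

At a resolvent, extend $\beta$ to the support of the resolved atom. Move to the premise in which the resolved literal is false. Eventually we reach an axiom. No extension of $\beta$ in $\mathcal S$ makes one of its literals true, since that literal would be reachable and hence false in $\beta$. By Lemma 3.2, the axiom is a parity lemma.

*The contradiction.* Take a sound extension of $\beta$ to $Z=\operatorname{cl}(\operatorname{dom}\beta)$, with witness $x$. Complete it by $(e,c)=(x,0)$ on the other live qubits. This satisfies the parity constraints, because $Ax=0$ and $x_i=1$. So it makes some literal of the lemma true.

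That literal depends on at most $D$ live qubits. Let $U$ be the set of their chunks, and let $S$ be those of the qubits that lie outside $Z$. Lemma 6.3 with $Z'=\operatorname{cl}(\operatorname{dom}\beta\cup U)$ gives an extension of $\beta$ in $\mathcal S$ that makes the literal true. This is a contradiction.

Hence the size is at least $\exp(\theta^2/n_0)=2^{\Omega(N)}$, and $d\le N$. ∎

## 7 Related Work

*Proof complexity.* The closure in Lemma 4.4, and the device of discarding locally inconsistent terms, follow Alekhnovich [12]. The function $\pi$ is a predimension in the style of Hrushovski [13]. Cutting at light rows is a variant of Baker's layering technique [14]. Liew [15] recently proved a resolution lower bound for another verification task, the associativity of multiplication.

*Certifying code distance.* Lean-QEC [16] encodes the locations of the errors instead of using one bit per qubit. Other work develops special-purpose distance certificates [17, 18]. Our bounds do not apply to these formats. They give one reason for leaving the encoding by sums.

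## 8 Discussion and Future Works

The two lower bounds call for different responses. For the surface code, each error type should be summed along the lines that its logical strings must cross. For the codes of Section 6, no numbering, adder, or splitting rule within our model avoids exponential growth.

The bounds are asymptotic and their constants are very small, so they do not account numerically for the timings at $d=11$. The upper bounds show that short proofs exist, not that a given solver finds them. Theorem 4.1 does not cover preprocessing that permutes the summands. Theorem 6.1 concerns correction only, and its codes are non-explicit with a large constant check weight.

Three questions remain open.

1. Is the factor $\log d$ in Theorem 5.1(2) necessary?
2. Does a single numbering give polynomial-size certificates for both error types of the surface code?
3. Do asymptotically good quantum LDPC codes need size $2^{\Omega(n)}$ under every numbering?

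## A Proofs Omitted in Sections 4 and 6

### A.1 Proof of Lemma 4.2

Divide the blocks into $g$ groups of size $k$. Join each group to the row vertices by 48 independent uniform perfect matchings.

A set of $s\le k/2$ vertices contains at most $12s^2$ potential edges, each labelled by its matching. Any $2s$ of them are all present with probability at most $(2/k)^{2s}$. So some set of $s$ vertices spans at least $2s$ edges with probability at most
$$\binom{(g+1)k}{s}\binom{12s^2}{2s}\Big(\frac2k\Big)^{2s}\le\Big(\frac{3000(g+1)s}{k}\Big)^s.$$
For $\kappa=1/(9000(g+1))$, the sum over $1\le s\le\kappa k$ is at most $1/2$. ∎

### A.2 Proof of Lemma 4.3

A nonempty term is contained in $\rho$ if the draw agrees with it on its sites and is blank on all other vertices within distance 2 of them. This event has probability bounded below by a constant. Among $s$ terms with disjoint domains, a constant fraction have disjoint neighbourhoods of radius 2, because degrees are bounded. So none of them is contained in $\rho$ with probability at most $\exp(-\eta s)$, for a constant $\eta>0$.

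We prove the lemma for terms of size at most $j$, by induction on $j\le6$. The case $j=0$ is trivial. For the step, let $b'$ be the constant for $j-1$ and $a/2$. Let $Q$ bound the number of states of a site. Choose $\mu>0$ with $j\mu\le a/2$ and $Q^{j\mu}\le\exp(b'/2)$.

If $F$ has at least $\mu k$ nonempty terms with disjoint domains, then $\rho$ contains one of them except with probability $\exp(-\eta\mu k)$. A tree of depth zero then suffices.

Otherwise, a maximal family of such terms covers a set $U$ of at most $j\mu k$ sites that meets every nonempty term of $F$. For each assignment $\tau$ to $U$, form $F_\tau$ by taking the terms that agree with $\tau$ on their common sites and deleting their sites in $U$. Its members are terms of size at most $j-1$.

Except with probability $Q^{|U|}\exp(-b'k)\le\exp(-b'k/2)$, every $F_\tau$ has a tree of depth at most $ak/2$. Query $U$, and then run the tree for the assignment found. Take $b=\min(\eta\mu,b'/2)$. ∎

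### A.3 Proof of Lemma 6.2

Let $M=N/4$ and $\Delta=2/\zeta$. Let $A_0$ be an $M\times N$ matrix whose entries are independently 1 with probability $\Delta/N$. A sum modulo 2 of at least $\zeta N$ entries equals 1 with probability at least $(1-\exp(-4))/2>0.49$. For fixed $x$ and $y$ of weight at least $\zeta N$, Hoeffding's inequality gives
$$\Pr\big[|A_0x|\le0.1M\big]\le\exp(-0.075N),\qquad\Pr\big[|y^{\mathsf T}A_0|\le0.1N\big]\le\exp(-0.3N).$$

There are at most $\exp(0.06N)$ vectors $x$ of weight at most $N/100$, and at most $\exp(0.18N)$ vectors $y$. By the union bound and Markov's inequality, some $A_0$ avoids all these events and has at most $2\Delta M$ ones.

Delete the rows of weight above $20\Delta$. There are at most $0.1M$ of them, so the new kernel has no vector with weight in $[\zeta N,N/100]$. Its vectors of weight below $\zeta N$ therefore form a subspace. The average weight in a binary subspace is half the size of its support, so this support has fewer than $2\zeta N$ coordinates.

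Delete those columns, and also the at most $\zeta N/2$ columns of weight above $\Delta/\zeta$. Finally, keep a basis of the remaining rows. Items 1 and 2 follow.

Every sum of at least $\zeta N$ remaining rows still has weight above $0.09N$. So the vectors $y$ for which $y^{\mathsf T}A$ is supported in a given set of at most $0.09N$ coordinates form a space in which all weights are below $\zeta N$. A binary space of dimension $r$ contains a vector of weight at least $r$, which gives item 3. ∎
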